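# Resampling Cost of Bootstrapping Every Local Statistic in Nonparametric Regression without an Additive Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Local and Model-free bootstraps can be run on any statistic, but their theory concerns one estimator and assumes undersmoothing. We ask what it costs to drop undersmoothing when a method must work for every bounded statistic of the responses in a window of radius $h$, and may only evaluate the statistic on resamples. We assume a regular design near an interior point of $\mathbb R^d$, and conditional densities that are Hölder of order $\beta\ge2$ in the regressor, with a moment bound on the Hölder norm and no regularity in the response. Uniformly over this class, consistency is possible with $B_n$ resamples if and only if $nh^{d+2\beta}\to0$ and $\log B_n/(1+\sqrt{nh^{d+4}})\to\infty$. Under the first condition, the least number $B$ of resamples giving a fixed small error $\varepsilon$ has $\log B$ of exact order $\sqrt{nh^{d+4}\log(1/\varepsilon)}$, up to an additive term depending on $\varepsilon$. A signed combination of Local bootstraps attains this order. No adaptive method improves on it.

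**Keywords and phrases:** Non-additive Regression Model, Local Bootstrap, Undersmoothing, Number of Resamples, Extrapolation.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent responses at regressor values $x_1,\dots,x_n\in\mathbb R^d$, where $Y_i$ has distribution $D_{x_i}$. We take the origin as the point of interest. A *local statistic* is a function of the responses with $|x_i|\le h$, such as a kernel mean, a local quantile, a local maximum, or the output of a program fitted to these observations.

Without an additive model there are no i.i.d. errors to resample. The Local bootstrap of Shi [13] instead replaces each response by that of a random neighbor. The Model-free bootstrap of Politis [10] passes through an estimated probability integral transform. Wang and Politis [14] studied both for the Nadaraya–Watson (N-W) estimator, and showed that the Limit Model-free bootstrap coincides with the Local bootstrap. Their confidence intervals use the undersmoothing condition $nh^5\to0$, which in dimension $d$ reads

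$$\lambda_n:=\sqrt{nh^{d+4}}\to0. \tag{1.1}$$

As noted in [14], the resampling step does not depend on which estimator is used. So one may ask whether (1.1) is needed by a method that is to work for every local statistic. We show that, when $x\mapsto D_x$ has smoothness $\beta>2$, there is a range of bandwidths beyond (1.1) in which the obstacle is the amount of computation. Under the assumptions of Section 2, the results are as follows.

**(i) Ordinary bootstrap.** There is a bootstrap distribution that is uniformly consistent for all bounded local statistics if and only if (1.1) holds. Extra smoothness in $x$ does not help, and neither does an infinite number of resamples.

**(ii) General resampling methods.** If the values on the resamples may be combined freely, consistency is possible exactly when $nh^{d+2\beta}\to0$. In that range, the least number $B$ of resamples giving error $\varepsilon\le1/20$ satisfies, for large $n$,

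$$c\,\lambda_n\sqrt{\log(1/\varepsilon)}-\log(1/\varepsilon)\le\log B\le C\,\lambda_n\sqrt{\log(1/\varepsilon)}+C_\varepsilon .$$

Statement (ii) is our main result. For example, let $d=1$ and $\beta=3$. At the usual bandwidth $h\asymp n^{-1/5}$ no ordinary bootstrap works for all statistics, but a signed combination of Local bootstraps does, with any $B_n\to\infty$. At $h=n^{-1/6}$, a fixed small error requires $\log B\asymp n^{1/12}$.

The closest earlier results that hold for arbitrary statistics compare the responses of the $k$ nearest neighbors with an i.i.d. sample from $D_0$. Falk, Hüsler and Reiss [6, Theorem 3.5.2] bound the Hellinger distance by $O(k^{1/2}(k/n)^{2/d})$, which is $O(\lambda_n)$ for $k\asymp nh^d$. Bugni, Canay and Kim [2] obtain $O(k^{1/2}(k/n)^{1/d})$ under weaker conditions that allow boundary points. Such bounds let one transfer i.i.d. methods, such as subsampling [11], but only within (1.1). The methods in [3, 4, 8] avoid undersmoothing by using the form of a particular estimator. For classical confidence intervals, Hall [7] showed that few resamples can suffice. We know of no earlier result on the number of resamples needed beyond (1.1).

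Several of our tools come from elsewhere. Extrapolation of bootstrap output goes back to Bickel and Yahav [1]. Simulating at several levels of bias and extrapolating to zero bias is the idea of Cook and Stefanski [5]. Lemma 4.2(a) is a classical type of analytic continuation bound, and similar bounds govern population recovery [9, 12]. The lower bound is an exponential inequality of Cramér–Lundberg type.

Section 2 gives the assumptions. Sections 3 and 4 construct the method, Section 5 states the main results, and Section 6 discusses their scope. The Appendix contains the proofs.

**Remark 1.1.** The square root in (ii) can be understood as follows. Our resamples keep most of the observed responses and replace only a fraction $\theta$. Removing the bias of the replacements costs about $\exp(\theta\lambda_n^2)$ resamples. Extrapolating from the fraction $\theta$ to a wholly new sample costs about $\exp(\theta^{-1}\log(1/\varepsilon))$. Balancing the two gives (ii).

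## 2. Assumptions and problem set up

Fix $\beta\ge2$ and $L>0$, and put $q=\lceil\beta\rceil-1$. The design is nonrandom and may depend on $n$.

**Assumption A for the design:** There is $f_0>0$ such that, for every ball $V\subset\mathbb R^d$,
$$\#\{j:x_j\in hV\}/(nh^d)\to f_0\operatorname{vol}(V).$$

**Assumption B for the responses:** The family $(D_x)$ of laws on $\mathbb R$ belongs to the class $\mathcal P$ defined by the following conditions.

(i) For $|x|\le1$, $D_x$ has a density $p_x$ with respect to $D_0$, with $p_0=1$.

(ii) On the unit ball, the partial derivatives of $x\mapsto p_x(y)$ of orders $1,\dots,q$ are bounded by $H(y)$. Those of order $q$ are Hölder with exponent $\beta-q$ and constant $H(y)$.

(iii) $\int H^{2\beta}dD_0\le L^{2\beta}$.

**Assumption C for the bandwidth:** $h\to0$ and $nh^d\to\infty$.

These assumptions are in force throughout. Let $I=\{i:|x_i|\le h\}$, $N=|I|$ and $Y_I=(Y_i)_{i\in I}$. For a measurable $G:\mathbb R^N\to[0,1]$, the target is
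$$\psi(G)=E\,G(Y_I).$$

A *method with $B$ resamples* chooses vectors $y^{(1)},\dots,y^{(B)}\in\mathbb R^N$ in turn and observes the values of $G$ at them. Each choice may depend measurably on the design, all $n$ responses, independent randomness and the earlier values. The method then returns an estimate $\hat\psi(G)\in[0,1]$ based on all this information. It has no other access to $G$. Its *error* is
$$\sup_{\mathcal P}\ \sup_G\ E|\hat\psi(G)-\psi(G)|. \tag{2.1}$$
Let $\Delta_n(B)$ be the infimum of (2.1) over such methods, and let
$$B_n(\varepsilon)=\min\{B\ge1:\Delta_n(B)\le\varepsilon\}.$$

An *ordinary bootstrap* is a probability law $P^*$ on $\mathbb R^N$ that depends on the data but not on $G$. It returns $E^*G$, computed exactly, and its error is again (2.1). The Local and Model-free schemes of [14] all define such laws.

Constants $c,C,c_0,C_1,\dots$ are positive and depend only on $d,\beta,L,f_0$, while $C_\varepsilon$ may also depend on $\varepsilon$. Statements "for large $n$" are uniform over $\mathcal P$ and $G$. We write $\|U\|_2=(E|U|^2)^{1/2}$, and $\Phi$ for the standard normal distribution function.

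**Remark 2.1.**

a. For i.i.d. pairs we condition on the regressors. Assumption A then holds almost surely if their density is continuous and positive at $0$ and $nh^d/\log n\to\infty$, by Bernstein's inequality.

b. For suitable $L$, Assumption B covers Gaussian responses with constant variance and a $\beta$-Hölder mean. It also allows discrete responses. It requires no moments of $Y$ and no regularity in $y$.

c. Taking $G=1\{T\le u\}$ shows that (2.1) controls the estimated distribution function of any local statistic $T$ at each point $u$. No limit law or rate of convergence is assumed for $T$. This is a stronger requirement than the consistency studied in [14].

## 3. Local Bootstrap

We use Shi's scheme with a special choice of weights, in which each point of the window has its own donors.

Let $\tau_1,\dots,\tau_J$ be the points of the grid $\{\pm1,\dots,\pm q\}^d$. There are $\rho\in(0,1/4)$ and $\Lambda<\infty$ with the following property. Whenever $|u_j-\tau_j|\le\rho$ for all $j$ and $|u|\le\rho$, there are weights $a_j\in[1/(2J),1]$ and $b_j\in[-\Lambda,\Lambda]$ such that
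$$\sum_j a_jQ(u_j)=Q(u)\quad(\deg Q\le1),\qquad \sum_j b_jQ(u_j)=Q(u)\quad(\deg Q\le q) \tag{3.1}$$
for polynomials $Q$. Indeed, no nonzero polynomial of degree at most $q$ vanishes on the grid, so both linear systems have uniformly bounded right inverses for small $\rho$. The weights $1/J$ solve the first system when $u_j=\tau_j$ and $u=0$, so they need only a correction of size $O(\rho)$.

Fix a *scale* $\kappa\ge2/\rho$ and put $k_\kappa=\lfloor(\kappa\rho)^d/2\rfloor$. The construction is as follows.

(i) A *packet* consists of one design point from each ball with center $\kappa h\tau_j$ and radius $\kappa h\rho$. These balls are disjoint and lie outside the window. Give each $i\in I$ its own $k_\kappa$ packets, using no observation twice. Assumption A makes this possible for large $n$.

(ii) In each packet of $i$, apply (3.1) to the points divided by $\kappa h$, with $u=x_i/(\kappa h)$. For $t\in\mathbb C$, give the members of the packet the weights $\{(1-t)a_j+tb_j\}/k_\kappa$. Write $w^\kappa_{ij}(t)$ for the weight given in this way to observation $j$.

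(iii) Define the measure
$$\nu_i^\kappa(t)=\sum_jw_{ij}^\kappa(t)\,\delta_{Y_j}.$$

This measure has total mass one. It is a probability measure for $0\le t\le t_0:=1/(1+2J\Lambda)$, and independent draws $Y_i^*\sim\nu_i^\kappa(t)$ then form a Local bootstrap. At $t=1$ the bias is of order $h^\beta$, but the weights may be negative.

The next lemma passes from one coordinate to an arbitrary statistic.

**Lemma 3.1.** *Let $P_i$, $i\in I$, be probability laws. Let $\mu_i$ be independent random complex measures with total mass one and uniformly bounded variation. Suppose there are $\delta\ge0$ and $0\le v<1$ such that*
$$\Big|E\int g\,d\mu_i\Big|\le\delta s,\qquad \operatorname{Var}\int g\,d\mu_i\le vs^2$$
*for every bounded complex $g$ with $\int g\,dP_i=0$ and $\int|g|^2dP_i=s^2$. Then, for $|G|\le1$,*
$$\Big\|\int G\,d\bigotimes_i\mu_i\Big\|_2^2\le\Big(1+\frac{\delta^2}{1-v}\Big)^N.$$

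**Lemma 3.2.** *Suppose $nh^{d+2\beta}\to0$, and fix finitely many scales. There are laws $P_j$, for $j$ in the window or a donor at one of these scales, whose total variation distances from the $D_{x_j}$ have sum $o(1)$ uniformly over $\mathcal P$, and for which the following holds.*

*Let these $Y_j$ be independent with laws $P_j$, and let $g$ be as in Lemma 3.1. For large $n$, each of the scales $\kappa$, and $|t|\le3$,*
$$\operatorname{Var}\int g\,d\nu_i^\kappa(t)\le C_1\kappa^{-d}s^2,\qquad \Big|E\int g\,d\nu_i^\kappa(t)\Big|\le C_1(\kappa h)^2s,\qquad \Big|E\int g\,d\nu_i^\kappa(1)\Big|\le C_1(\kappa h)^\beta s .$$

We call $Y_j\sim P_j$ the *trimmed model*. For an estimate in $[0,1]$ that uses only these responses, passing to the trimmed model changes both the target and the error by $o(1)$.

**Theorem 3.3.** *Suppose either that $t=0$ and $\lambda_n\to0$, or that $t=1$ and $nh^{d+2\beta}\to0$. For every sufficiently large fixed $\kappa$, in the trimmed model and for large $n$,*
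$$\Big\|\int G\,d\bigotimes_i\nu_i^\kappa(t)-\psi(G)\Big\|_2\le C_2\kappa^{-d/2}.$$

Thus the data determine $\psi(G)$ well beyond (1.1). However, the signed integral at $t=1$ is a sum of $(Jk_\kappa)^N$ terms. The next section approximates it with far fewer evaluations.

## 4. Extrapolated Local Bootstrap

Fix a constant $\kappa_0\ge2/\rho$ with $3C_1\kappa_0^{-d}\le1/4$. Let $\kappa_1>\kappa_0$ be large enough that the two scales use disjoint donors. Define
$$\mu_i(\theta,t)=(1-\theta)\,\delta_{Y_i}+\theta(1-\theta)\,\nu_i^{\kappa_0}(t)+\theta^2\,\nu_i^{\kappa_1}(t),\qquad F(\theta,t)=\int G\,d\bigotimes_i\mu_i(\theta,t). \tag{4.1}$$

For $\theta\in[0,1]$ and $t\in[0,t_0]$, this is a Local bootstrap that keeps each observed response with probability $1-\theta$. The quantity we want is $F(1,1)$, the signed integral of Theorem 3.3 at scale $\kappa_1$. The function $F$ is a polynomial with random coefficients, and we need two bounds on its growth.

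**Lemma 4.1.** *Suppose $nh^{d+2\beta}\to0$. In the trimmed model, for large $n$:*

*(a) $\|F(1/z,1)\|_2\le2$ whenever $\operatorname{Re}z\ge3/4$;*

*(b) $\|F(\theta,t)\|_2\le\exp(C_3\theta\lambda_n^2)$ whenever $0<\theta\le\kappa_1^{-2}$ and $|t|\le3$.*

Take integers $m\ge2$ and $R,r\ge1$, and put $M=Rm$. The extrapolation nodes are
$$z_k=m+k/R\quad(1\le k\le M),\qquad s_l=lt_0/r\quad(0\le l\le r).$$
Put
$$\Pi(z)=\prod_{k=1}^M\frac{z_k-z}{z_k+z-3/2},\qquad \Gamma(z)=\frac1{(z-1)(2z-1)},$$
and define the real coefficients
$$c_k=-\frac{\Pi(1)\Gamma(z_k)}{\Pi'(z_k)}\quad(1\le k\le M),\qquad c'_l=\prod_{j\ne l}\frac{1-s_j}{s_l-s_j}\quad(0\le l\le r).$$

**Lemma 4.2.** *Let $\phi$ take values in a complex Hilbert space.*

*(a) If $\phi$ is analytic near $\{\operatorname{Re}z\ge3/4\}$ and has norm at most $A$ on that set, then*
$$\Big\|\phi(1)-\sum_kc_k\phi(z_k)\Big\|\le Ae^{-R/4}.\qquad\text{Also, }\ \sum_k|c_k|\le(8e)^M.$$

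*(b) If $\phi$ is analytic near $\{|t|\le3\}$ and has norm at most $A$ on that set, then*
$$\Big\|\phi(1)-\sum_lc'_l\phi(s_l)\Big\|\le A2^{-r}.\qquad\text{Also, }\ \sum_l|c'_l|\le(2e/t_0)^r.$$

The resampling algorithm has three steps.

(a) For each pair $(k,l)$, draw $B_0$ independent resamples from the Local bootstrap $\bigotimes_i\mu_i(1/z_k,s_l)$.

(b) Let $\bar G_{kl}$ be the average of $G$ over these resamples.

(c) Return $\sum_{k,l}c_kc'_l\,\bar G_{kl}$, clipped to $[0,1]$.

The algorithm uses $M(r+1)B_0$ resamples. Neither the resamples nor the coefficients depend on $G$.

## 5. Main Results

The lower bounds rest on a statistic whose observed value is rarely exceeded by much, however the resample is chosen.

**Lemma 5.1.** *For large $n$ there exist a random element $\eta$, families $(D_x^\eta)\in\mathcal P$, a set $\mathcal A\subset\mathbb R^N$ and functions $Z=Z_\eta:\mathcal A\to\mathbb R$ with the following properties. When the responses are drawn from $(D_x^\eta)$, the joint law of $(\eta,Y_1,\dots,Y_n)$ is within total variation distance $o(1)$ of a law $\mathbb Q$ such that:*

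*(a) Under $\mathbb Q$, $Y_I\in\mathcal A$ and $Z(Y_I)$ converges in law to $\xi\sim N(0,1)$. For every fixed, almost everywhere continuous $g:\mathbb R\to[0,1]$, the target $\psi(1_{\mathcal A}\,g(Z))$ under $(D_x^\eta)$ converges in probability to $Eg(\xi)$.*

*(b) For every $Y^*\in\mathbb R^N$ computed from the data and independent randomness,*
$$E_{\mathbb Q}\big[1_{\mathcal A}(Y^*)\exp\{\alpha(Z(Y^*)-Z(Y_I))\}\big]\le1,\qquad0\le\alpha\le c_0\lambda_n. \tag{5.1}$$

**Theorem 5.2.** *Under Assumptions A–C, there is a sequence of ordinary bootstraps whose error (2.1) tends to zero if and only if $\lambda_n\to0$.*

**Theorem 5.3.** *Under Assumptions A–C, suppose $nh^{d+2\beta}\to0$. For each fixed $\varepsilon\in(0,1/20]$ and all large $n$,*
$$c\sqrt{nh^{d+4}\log(1/\varepsilon)}-\log(1/\varepsilon)\ \le\ \log B_n(\varepsilon)\ \le\ C\sqrt{nh^{d+4}\log(1/\varepsilon)}+C_\varepsilon .$$
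*The constants $c$ and $C$ do not depend on $\varepsilon$. The algorithm of Section 4 attains the upper bound.*

**Theorem 5.4.** *Under Assumptions A–C, for any sequence of positive integers $B_n$, we have $\Delta_n(B_n)\to0$ if and only if*
$$nh^{d+2\beta}\to0\qquad\text{and}\qquad\frac{\log B_n}{1+\sqrt{nh^{d+4}}}\to\infty .$$
*The first condition is necessary even for estimators that know $G$ completely.*

## 6. Discussion

### 6.1. Selection of resamples

It is essential that the resamples (4.1) reuse the observed responses in the window. Suppose a method chooses its resamples without looking at $Y_I$. Then, for large $n$, an error of at most $1/20$ requires
$$\log B\ge c\lambda_n^2-1. \tag{6.1}$$
So reusing those responses lowers the exponent from at least order $\lambda_n^2$ to order $\lambda_n$.

### 6.2. Role of the model-free class

The lower bound for arbitrary methods uses the absence of any bound on regularity in $y$. If such a bound is known, a method that uses the numerical values of the responses may be cheaper. We do not treat that case.

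For methods of Local bootstrap type, the lower bound needs no roughness. Suppose every resample has the form $(Y_{\pi(i)})_{i\in I}$, where the index map $\pi$ depends only on the design, independent randomness and earlier values of $G$. This includes Shi's scheme with any nonrandom bandwidth, and its iterates. For these methods the lower bound of Theorem 5.3 holds in the single model
$$Y_j=-|x_j|^2+e_j,\qquad e_j\ \text{i.i.d. }N(0,1). \tag{6.2}$$
The hard statistic is the indicator that there are no ties and that the N-W estimator with the Epanechnikov kernel is at least its expectation.

The constants in our upper bound are large, and we make no claim about finite-sample performance.

## 7. Appendix: Proof

**Proof of Lemma 3.1.** Let $g$ be bounded, with mean $\bar g$ and variance $s^2$ under $P_i$. Since $\mu_i$ has mass one, the hypotheses and the Cauchy–Schwarz inequality give
$$E\Big|\int g\,d\mu_i\Big|^2\le(|\bar g|+\delta s)^2+vs^2\le\Big(1+\frac{\delta^2}{1-v}\Big)\big(|\bar g|^2+(1-v)s^2\big)+vs^2 .$$
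The right side is at most $(1+\delta^2/(1-v))\int|g|^2dP_i$.

Now condition on all the measures except the last, and apply this bound to $G$ integrated over the other coordinates. Fubini's theorem and induction give
$$E\Big|\int G\,d\bigotimes_i\mu_i\Big|^2\le\Big(1+\frac{\delta^2}{1-v}\Big)^N\int|G|^2\,d\bigotimes_iP_i.\qquad\square$$

**Proof of Lemma 3.2.** In this proof $c'$ and $C'$ may depend on the fixed scales. There are at most $C'nh^d$ points involved, all within $C'h$ of the origin. We have $|p_x-1|\le\sqrt d\,|x|H$. Hence, for small $c'$, we have $|p_{x_j}-1|\le1/2$ on $S=\{H\le c'/h\}$. Also,
$$D_{x_j}(S^c)\le\int_{S^c}(1+C'hH)\,dD_0\le C'\int(hH)^{2\beta}dD_0\le C'h^{2\beta}.$$
Let $P_j=D_{x_j}(\cdot\mid S)$. The total variation distances sum to at most $C'nh^{d+2\beta}\to0$. For large $n$, the density $\bar p_j=dP_j/dD_0$ satisfies, on $S$,
$$1/2\le\bar p_j\le2,\qquad|\bar p_j-p_{x_j}|\le C'h^{2\beta}.$$
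In particular, $\int_S|g|^2dD_0\le2s^2$ and $\int|g|^2dP_j\le4s^2$.

For $|t|\le3$, each of the $Jk_\kappa$ weights has modulus at most $(4+3\Lambda)/k_\kappa$. So $\sum_j|w_{ij}^\kappa(t)|\le C$ and $\sum_j|w_{ij}^\kappa(t)|^2\le C\kappa^{-d}$. Independence gives the variance bound.

For the mean, write
$$E\int g\,d\nu_i^\kappa(t)=\int_Sg\Big(\sum_jw_{ij}^\kappa(t)\bar p_j-\bar p_i\Big)dD_0 .$$
By (3.1), the weights reproduce affine functions at $x_i$ for every $t$. At $t=1$ they reproduce polynomials of degree at most $q$. Taylor's theorem therefore bounds the bracket by $CH(\kappa h)^2+C'h^{2\beta}$ in general, and by $CH(\kappa h)^\beta+C'h^{2\beta}$ at $t=1$. Apply the Cauchy–Schwarz inequality, using $\int H^2dD_0\le L^2$ and $C'h^{2\beta}\le h^\beta$ for large $n$. $\square$

**Proof of Theorem 3.3.** For $\zeta\in\mathbb C$, put
$$\phi(\zeta)=\int G\,d\bigotimes_i\big\{P_i+\zeta(\nu_i^\kappa(t)-P_i)\big\}.$$
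Then $\phi(0)=\psi(G)$, and $\phi(1)$ is the integral in the theorem.

Let $\zeta_0=(\kappa^d/(2C_1))^{1/2}$, which exceeds one for large $\kappa$. For $|\zeta|\le\zeta_0$, Lemma 3.1 applies with $v=1/2$. By Lemma 3.2 we may take $\delta=\zeta_0C_1(\kappa h)^2$ if $t=0$, and $\delta=\zeta_0C_1(\kappa h)^\beta$ if $t=1$. In both cases $N\delta^2\to0$.

So $\|\phi(\zeta)-\phi(0)\|_2\le3$ on this disc for large $n$. The Schwarz lemma for $L^2$-valued functions gives $\|\phi(1)-\phi(0)\|_2\le3/\zeta_0$. $\square$

**Proof of Lemma 4.1.** For $\theta\ne0$, the condition $\operatorname{Re}(1/\theta)\ge3/4$ is equivalent to
$$|1-\theta|^2+|\theta|^2/2\le1. \tag{7.1}$$
It implies $|1-\theta|\le1$ and $|\theta|\le4/3$. The three terms of $\mu_i$ are independent, and so are the measures $\mu_i$ for different $i$. By Lemma 3.2 and the choice of $\kappa_0$, the variance hypothesis of Lemma 3.1 holds, under (7.1) and for $|t|\le3$, with
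$$v=|1-\theta|^2+|\theta|^2/4.$$

(a) By (7.1), $1-v\ge|\theta|^2/4$. At $t=1$ we may take $\delta=3C_1|\theta|(\kappa_1h)^\beta$. Thus $N\delta^2/(1-v)\le CN(\kappa_1h)^{2\beta}\to0$, uniformly in $\theta$.

(b) For real $\theta\in(0,1]$, (7.1) holds and $1-v=2\theta-5\theta^2/4\ge3\theta/4$. If $\theta\le\kappa_1^{-2}$, we may take
$$\delta=C_1\theta(\kappa_0^2+\theta\kappa_1^2)h^2\le C\theta h^2.$$
Thus $N\delta^2/(1-v)\le C\theta\lambda_n^2$, with $C$ independent of $\kappa_1$. $\square$

**Proof of Lemma 4.2.** (a) In the half-plane $\operatorname{Re}z>3/4$, the function $\Pi(1)\Gamma\phi/\Pi$ has at most simple poles, at $1,z_1,\dots,z_M$. Its residues sum to $\phi(1)-\sum_kc_k\phi(z_k)$, and it is $O(|z|^{-2})$ at infinity.

On the line $z=3/4+iy$ we have $|\Pi|=1$, and
$$\frac1{2\pi}\int|\Gamma|\,dy=\frac1{2\pi}\int\frac{dy}{2(y^2+1/16)}=1.$$
By the residue theorem, the error is at most
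$$A\,\Pi(1)=A\prod_k\Big(1-\frac1{2z_k-1}\Big)\le Ae^{-M/(4m)}=Ae^{-R/4}.$$

Next, $0<\Pi(1)\le1$ and $0<\Gamma(z_k)\le1/m$, while
$$|\Pi'(z_k)|\ge(4m)^{-M}R^{-(M-1)}(k-1)!\,(M-k)!.$$
Summing over $k$ gives
$$\sum_k|c_k|\le\frac{(4m)^M(2R)^{M-1}}{m\,(M-1)!}=\frac{(8M)^M}{2\,M!}\le(8e)^M.$$

(b) Let $\omega(t)=\prod_l(t-s_l)$. Hermite's formula for the interpolation error is
$$\phi(1)-\sum_lc'_l\phi(s_l)=\frac1{2\pi i}\oint_{|t|=3}\frac{\omega(1)\phi(t)}{\omega(t)(t-1)}\,dt.$$
Here $|\omega(1)|\le1$, $|\omega(t)|\ge2^{r+1}$ and $|t-1|\ge2$, which gives the first bound. Finally,
$$\sum_l|c'_l|\le\sum_l\frac{(r/t_0)^r}{l!\,(r-l)!}=\frac{(2r/t_0)^r}{r!}\le(2e/t_0)^r.\qquad\square$$

**Proof of Lemma 5.1.** Put
$$K_j=(1-|x_j|^2/h^2)_+,\qquad\|K\|^2=\sum_jK_j^2,\qquad\vartheta(x)=a\{h^2-\min(|x|^2,1)\},$$
where $a\in(0,1/2]$ is a small constant, and write $\vartheta_j=\vartheta(x_j)$. Assumption A gives $\|K\|^2\ge cnh^d$, so $ah^2\|K\|\ge c_0\lambda_n$. Also,
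$$\vartheta_j\le ah^2K_j\quad\text{for all }j,\qquad\text{with equality for }j\in I. \tag{7.2}$$

Divide $[0,1)$ into $k$ equal cells. Let $\eta(y)=\eta_l$ on cell $l$, where the $\eta_l$ are independent fair signs with average $\bar\eta$. Let $D_x^\eta$ have Lebesgue density
$$\frac{1+\vartheta(x)\eta(y)}{1+\vartheta(x)\bar\eta},\qquad0\le y<1.$$
On the unit ball, the $x$-derivatives of $dD_x^\eta/dD_0^\eta$ of orders $1,\dots,q+1$ are $O(a)$, uniformly in $y$, $k$ and $\eta$. So $(D_x^\eta)\in\mathcal P$ for small $a$.

Let $\mathcal A$ be the set of vectors in $[0,1)^N$ whose coordinates lie in distinct cells, and put
$$Z(y)=\|K\|^{-1}\sum_{i\in I}K_i\{\eta(y_i)-\vartheta_i\}.$$

Define $\mathbb Q$ as follows. The responses are i.i.d. uniform, conditioned to lie in $n$ distinct cells. Given the responses, the signs are independent, with mean $\vartheta_j$ on the cell containing $Y_j$ and mean zero on empty cells.

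Take fair signs and independent uniform responses as the reference law, and let $\mathcal D$ be the event that the $n$ cells are distinct. The true joint law and $\mathbb Q$ have respective densities
$$\prod_j\frac{1+\vartheta_j\eta(Y_j)}{1+\vartheta_j\bar\eta}\qquad\text{and}\qquad\frac{1_{\mathcal D}}{P_{\rm ref}(\mathcal D)}\prod_j\{1+\vartheta_j\eta(Y_j)\}.$$
Let $k\to\infty$ with $n$ fixed. Then $\bar\eta\to0$ in probability and $P_{\rm ref}(\mathcal D)\to1$. By bounded convergence, the total variation distance tends to zero.

Moreover, under $(D_x^\eta)$ the signs $\eta(Y_i)$ are independent, with means $(\bar\eta+\vartheta_i)/(1+\vartheta_i\bar\eta)$. These tend to $\vartheta_i$ in probability, and the probability of $Y_I\in\mathcal A$ tends to one. Choose $k=k_n$ so large that the total variation errors in all these approximations have expectation at most $1/n$.

Part (a) now follows from Lindeberg's theorem for independent signs with means $\vartheta_i$. Indeed, $K_i\le1$, $\|K\|\to\infty$ and $\max_{i\in I}|\vartheta_i|\to0$.

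For (b), condition under $\mathbb Q$ on the data and the independent randomness, and suppose $Y^*\in\mathcal A$. Set $u_l=K_i$ if cell $l$ contains $Y_i$ for some $i\in I$, and $u_l=0$ otherwise. Define $u^*_l$ in the same way from $Y^*$. Then
$$|u^*|=|u|=\|K\|,\qquad \|K\|\{Z(Y^*)-Z(Y_I)\}=\sum_l(u_l^*-u_l)\eta_l .$$
By (7.2), the conditional mean of $\eta_l$ equals $ah^2u_l$ when $u_l>0$. When $u_l=0$, that mean is nonpositive and $u_l^*-u_l\ge0$. Therefore
$$E\sum_l(u_l^*-u_l)\eta_l\le ah^2\langle u^*-u,u\rangle=-\tfrac12ah^2|u^*-u|^2.$$
Hoeffding's lemma then gives, for $0\le\gamma\le ah^2$,
$$E\exp\Big\{\gamma\sum_l(u_l^*-u_l)\eta_l\Big\}\le\exp\big\{\tfrac12\gamma(\gamma-ah^2)|u^*-u|^2\big\}\le1. \tag{7.3}$$
Take $\gamma=\alpha/\|K\|$. $\square$

**Proof of Theorem 5.2.** If $\lambda_n\to0$, then $nh^{d+2\beta}\to0$. Apply Theorem 3.3 with $t=0$, and let $\kappa\to\infty$ slowly enough.

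Conversely, suppose the error tends to zero while $c_0\lambda_n\ge\alpha>0$ along a subsequence. Fix $A>0$ and let $G=A^{-1}1_{\mathcal A}\min(e^{\alpha Z},A)$. By (5.1), with $Y^*\sim P^*$,
$$E_{\mathbb Q}\big[\min(e^{-\alpha Z(Y_I)},A)\,A\,E^*G\big]\le1.$$
Since (2.1) is uniform over $\mathcal P$ and $G$, we may replace $E^*G$ by $\psi(G)$ at a cost of $o(1)$. Lemma 5.1(a) then gives
$$E\min(e^{-\alpha\xi},A)\;E\min(e^{\alpha\xi},A)\le1.$$
Letting $A\to\infty$ yields $e^{\alpha^2}\le1$, a contradiction. $\square$

**Proof of Theorem 5.3.** *Upper bound.* Work in the trimmed model, and let $W=(8e)^M(2e/t_0)^r$. If $m\ge\kappa_1^2$, then for large $n$,
$$\Big\|\sum_{k,l}c_kc'_l\bar G_{kl}-\psi(G)\Big\|_2\le\frac W{\sqrt{B_0}}+(8e)^M2^{-r}e^{C_3\lambda_n^2/m}+2e^{-R/4}+C_2\kappa_1^{-d/2}. \tag{7.4}$$
The four terms come from four successive replacements:

1. $\bar G_{kl}$ is replaced by its conditional mean $F(1/z_k,s_l)$.
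2. $\sum_lc'_lF(1/z_k,s_l)$ is replaced by $F(1/z_k,1)$, using Lemmas 4.1(b) and 4.2(b).
3. $\sum_kc_kF(1/z_k,1)$ is replaced by $F(1,1)$, using Lemmas 4.1(a) and 4.2(a).
4. $F(1,1)$ is replaced by $\psi(G)$, using Theorem 3.3.

Choose $\kappa_1=\kappa_1(\varepsilon)$ so that the last term is at most $\varepsilon/5$. Then set
$$R=\lceil4\log(10/\varepsilon)\rceil,\qquad m=\lceil\lambda_n/\sqrt R+\kappa_1^2\rceil,$$
$$r=\lceil C_4(M+\lambda_n^2/m)\rceil,\qquad B_0=\lceil25W^2/\varepsilon^2\rceil .$$
Since $\log(5/\varepsilon)\le M$, a large constant $C_4$ makes every term of (7.4) at most $\varepsilon/5$. Clipping does not increase the error, and returning to the original model adds $o(1)$. So the error is at most $\varepsilon$ for large $n$.

Finally, $M\le\lambda_n\sqrt R+C_\varepsilon$ and $\lambda_n^2/m\le\lambda_n\sqrt R$. Hence
$$\log\{M(r+1)B_0\}\le C\lambda_n\sqrt{\log(1/\varepsilon)}+C_\varepsilon.$$

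*Lower bound.* Use Lemma 5.1, and let $G=1_{\mathcal A}1\{Z\ge0\}$. Then $\psi(G)\to1/2$ in probability.

Run any method on the statistic that is identically zero. Its resamples $Y^{*1},\dots,Y^{*B}$ in that run depend only on the data and the independent randomness. Let $\mathcal E$ be the event that $G$ vanishes at all of them. On $\mathcal E$, the run on $G$ with the same randomness makes the same choices and returns the same estimate. So twice the error of the method is at least
$$E\big[|\hat\psi(G)-\psi(G)|+|\hat\psi(0)|\big]\ge E[\psi(G)1_{\mathcal E}]\ge\tfrac12\mathbb Q(\mathcal E)-o(1). \tag{7.5}$$

Fix $s>0$. If $Z(Y_I)\le-s$ and $\mathcal E$ fails, then some resample lies in $\mathcal A$ and has $Z(Y^{*b})-Z(Y_I)\ge s$. By (5.1) and Markov's inequality, this has probability at most $Be^{-c_0s\lambda_n}$. Therefore
$$4\Delta_n(B)\ge\Phi(-s)-Be^{-c_0s\lambda_n}-o(1),$$
where the $o(1)$ term does not depend on $B$.

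Choose $s$ with $\Phi(-s)=6\varepsilon$. Then $s\ge c\sqrt{\log(1/\varepsilon)}$ for $\varepsilon\le1/20$. For large $n$, the inequality $\Delta_n(B)\le\varepsilon$ forces $B\ge\varepsilon e^{c_0s\lambda_n}$. $\square$

**Proof of Theorem 5.4.** Sufficiency follows from Theorem 5.3, applied to each fixed $\varepsilon$. For necessity, suppose $\Delta_n(B_n)\to0$.

First suppose that $nh^{d+2\beta}$ is bounded away from zero along a subsequence. Let $\chi$ be a smooth function with values in $[0,1]$, supported in the unit ball and equal to one on $\{|x|\le1/2\}$. Compare uniform responses on $[0,1]$ with responses of density
$$1+a(nh^d)^{-1/2}\chi(x/h)\operatorname{sgn}(y-1/2).$$
Both families lie in $\mathcal P$ for a small fixed $a>0$, and they differ only inside the window.

By Assumption A, the sum of the squared Hellinger distances of the coordinates is bounded away from zero and infinity, and each summand tends to zero. Hence the total variation distance $\tau$ between the two laws of the data is bounded away from zero and one. Let $G$ be the indicator of a set of values of $Y_I$ attaining $\tau$. The two targets differ by $\tau$, so the two errors of any estimator sum to at least $\tau(1-\tau)$. This holds even if $G$ is known. Thus $nh^{d+2\beta}\to0$.

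Next we show that $B_n\to\infty$. Take uniform responses, and independently a function $\eta$ of fair signs on $k$ cells. Fix $i\in I$, and let $G(y)=1\{y_i\in[0,1),\ \eta(y_i)=1\}$. As $k\to\infty$, we have $\psi(G)\to1/2$ in probability. The event $\mathcal E$ now has probability at least $2^{-B}$. The argument of (7.5) gives $\Delta_n(B)\ge2^{-B-2}$, so $B_n\to\infty$.

Finally, suppose $\log B_n\le A(1+\lambda_n)$ along a subsequence, for some constant $A$. Then $\lambda_n\to\infty$ along it. This contradicts the lower bound of Theorem 5.3 for any $\varepsilon\le1/20$ with $c\sqrt{\log(1/\varepsilon)}>A$. $\square$

**Proof of the claims in Section 6.** For (6.1), repeat the construction of $\mathbb Q$ using only the responses outside the window. Given these, all signs are independent with nonpositive means. Since $\sum_{i\in I}K_i\vartheta_i=ah^2\|K\|^2$, Hoeffding's inequality shows that a given resample has $G=1$ with probability at most $\exp(-a^2h^4\|K\|^2/2)$. The event $\mathcal E$ does not depend on $Y_I$, so (7.5) applies. Four times the error is therefore at least $1-Be^{-c\lambda_n^2}-o(1)$, which gives (6.1).

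For model (6.2), let $\mathcal A$ be the set of vectors with distinct coordinates, and let
$$Z(y)=\|K\|^{-1}\sum_{i\in I}K_i(y_i+|x_i|^2).$$
Then $Z(Y_I)$ is exactly standard normal. In the run on the zero statistic, the maps $\pi$ are independent of the responses, and a resample in $\mathcal A$ comes from an injective $\pi$.

The derivation of (7.3) now applies with $a=1$, with indices in place of cells, and with $Y_j+h^2$ in place of the signs. The Gaussian moment generating function replaces Hoeffding's lemma. This gives (5.1), and the lower-bound argument for Theorem 5.3 is unchanged. $\square$

## References

[1] P. J. Bickel and J. A. Yahav. Richardson extrapolation and the bootstrap. *Journal of the American Statistical Association*, 83:387–393, 1988.

[2] F. A. Bugni, I. A. Canay, and D. Kim. Approximating an ideal experiment with induced order statistics. arXiv:2603.07255, 2026.

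[3] S. Calonico, M. D. Cattaneo, and M. H. Farrell. On the effect of bias estimation on coverage accuracy in nonparametric inference. *Journal of the American Statistical Association*, 113:767–779, 2018.

[4] G. Cavaliere, S. Gonçalves, M. Ø. Nielsen, and E. Zanelli. Improved inference for nonparametric regression and regression-discontinuity designs. arXiv:2512.00566, 2025.

[5] J. R. Cook and L. A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association*, 89:1314–1328, 1994.

[6] M. Falk, J. Hüsler, and R.-D. Reiss. *Laws of Small Numbers: Extremes and Rare Events*. Third edition, Birkhäuser, Basel, 2010.

[7] P. Hall. On the number of bootstrap simulations required to construct a confidence interval. *The Annals of Statistics*, 14:1453–1462, 1986.

[8] P. Hall and J. Horowitz. A simple bootstrap method for constructing nonparametric confidence bands for functions. *The Annals of Statistics*, 41:1892–1921, 2013.

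[9] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *IEEE Symposium on Foundations of Computer Science*, 2013.

[10] D. N. Politis. *Model-Free Prediction and Regression: A Transformation-Based Approach to Inference*. Springer, New York, 2015.

[11] D. N. Politis and J. P. Romano. Large sample confidence regions based on subsamples under minimal assumptions. *The Annals of Statistics*, 22:2031–2050, 1994.

[12] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *Conference on Learning Theory*, 2017.

[13] S. G. Shi. Local bootstrap. *Annals of the Institute of Statistical Mathematics*, 43:667–676, 1991.

[14] L. Wang and D. N. Politis. Asymptotic validity of bootstrap confidence intervals in nonparametric regression without an additive model. *Electronic Journal of Statistics*, 15, 2021.
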